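# Faster Knapsack Pricing Using an Aggregation of Dual Values into Few Linear Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Column generation for capacitated set-covering models repeatedly solves a bounded knapsack problem whose profits are the current dual values. In the aggregation method of Porumbel and Clautiaux, the $n$ items are partitioned into $k$ groups, and the dual values in each group are an affine function of the weights. This shrinks the master problem, but the known pricing algorithm for the aggregated model remains quadratic in the capacity $C$. We ask whether aggregation makes pricing easier in the worst case.

We show that it does. For integer weights and groups lying in disjoint weight intervals, a Monte Carlo algorithm finds the best profit of every total weight up to $C$ in $\widetilde O(n+\sqrt k\,C^{3/2})$ expected arithmetic operations. For arbitrary groups, $\sqrt k$ is replaced by $k$. Slopes, intercepts and multiplicities are unrestricted. With a recent algorithm for $(\max,\min)$-convolution, the exponent of $C$ drops strictly below $3/2$ for every fixed $k$. The main tool is a decomposition of the items into layers, such that the layers that are expensive to process contribute few items to an optimal solution.

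We extend the bounds to any fixed number of resources. We also show that, with only two groups, computing all these profits is at least as hard as maximum-witness convolution.

## 1 Introduction

Column Generation (CG) solves a linear program with too many variables by alternating between a restricted master problem and a pricing sub-problem. In cutting-stock and related models, the sub-problem is a bounded knapsack problem. Dynamic programming solves it in $\widetilde O(nC)$ time, which is quadratic in the capacity $C$ when many different weights occur.

Porumbel and Clautiaux [19] restrict the dual values of such models to follow an affine function of the weights in each of $k$ groups. They obtain valid dual bounds from a model with $2k$ variables, and they mention faster pricing as a possible further benefit. Their pricing routine first tabulates the least and greatest number of items of each group that reach each total weight. It then solves a multiple-choice knapsack problem with $k$ levels, up to $C$ states and up to $C$ choices per level. The resulting worst-case bound, $O(kC^2)$, is no better than the bound without aggregation.

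The aggregated sub-problem nevertheless has a special structure, because the points (weight, profit) lie on $k$ lines. We show how to use this structure. For groups in disjoint weight intervals, which is the form produced by the splitting rules of [19], we obtain a randomized bound of $\widetilde O(n+\sqrt k\,C^{3/2})$ using only fast Fourier transforms (FFTs). For fixed $k$, faster convolution algorithms improve it to $\widetilde O(n+C^{3/2-\delta})$, with $\delta>0$.

The starting point is that *one* item of a group can be chosen optimally for all states at once by a $(\max,\min)$-convolution. The difficulty is that a configuration may contain many items, each available in a limited quantity. We resolve it with a dichotomy. If a set of weights has few distinct sums, its convolutions can be compressed. If it has many, it can replace less efficient items at exactly the same total weight, so few of those items are needed.

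Section 2 states the result and reviews earlier work. Section 3 presents the algorithm and its analysis. Section 4 gives a reduction in the opposite direction. Section 5 treats the computation of the dual bound and the case of several resources, and Section 6 concludes.

## 2 Context, Main Result and Literature Review

### 2.1 The Aggregated Pricing Sub-problem

Each item $i\in[1..n]$ has a weight $w_i\in[1..C]$ and an integer demand $b_i\ge1$. A configuration is an integer vector $\mathbf a$ with $\mathbf 0\le\mathbf a\le\mathbf b$ and $C^-\le\mathbf w^\top\mathbf a\le C$. The items are partitioned into non-empty groups $I^1,\dots,I^k$, and the dual values satisfy

$$y_i=\alpha^jw_i+\beta^j\qquad\forall j\in[1..k],\ i\in I^j. \tag{2.1}$$

We compute the whole *pricing table*

$$F(c)=\max\{\mathbf y^\top\mathbf a:\ \mathbf a\in\mathbb Z^n,\ \mathbf 0\le\mathbf a\le\mathbf b,\ \mathbf w^\top\mathbf a=c\},\qquad c\in[0..C], \tag{2.2}$$

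where $\max\emptyset=-\infty$. This table solves the sub-problem for every $C^-$, so it covers the maximum-waste variant of [19]. With one group, $\alpha^1=0$ and $\beta^1=\pm1$, it also gives the cardinality coefficients $N^+$ and $N^-$ of that paper.

**Definition 1.** *Let $w^j_{\min}$ and $w^j_{\max}$ be the extreme weights in $I^j$. The* overlap *$\Delta$ is the largest number of intervals $[w^j_{\min},w^j_{\max}]$ that contain a common point. The groups are* consecutive *if $\Delta=1$. In all cases $\Delta\le k$.*

The $(\max,\min)$-convolution of two arrays $A,B$ of length $N$ is the array $z\mapsto\max_x\min(A[x],B[z-x])$.

**Definition 2.** *A number $\varepsilon\in[0,1/10]$ is* admissible *if this convolution can be computed deterministically in $\widetilde O(N^{3/2-\varepsilon})$ time for entries in $[0..N+1]$.*

Kosaraju's FFT-based algorithm [14] shows that $0$ is admissible. By [22, Theorem 5.2], some $\varepsilon>0$ is admissible.

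We use a word RAM in which profits can be added, subtracted, compared and multiplied by integers up to $C$ at unit cost. If all $\alpha^j,\beta^j$ are $L$-bit integers, these operations involve numbers of $O(L+\log C)$ bits. The notation $\widetilde O$ hides powers of $\log(nC)$.

**Theorem 1.** *Let $\varepsilon$ be admissible and let $\gamma=1/(2+2\varepsilon)$. For real $\alpha^j,\beta^j$ of any sign, a randomized algorithm computes the table (2.2) in expected time*

$$\widetilde O\left(n+k^{1-\gamma}\Delta^{\gamma}C^{1+\gamma}\right).$$

*The whole table is correct with probability at least $1-C^{-a}$, for any prescribed constant $a$. Every finite entry returned is attained by a vector $\mathbf a$ as in (2.2), and any one such vector can be recovered within the same time bound.*

Taking $\varepsilon=0$ gives $\widetilde O(n+\sqrt k\,C^{3/2})$ for consecutive groups and $\widetilde O(n+kC^{3/2})$ for arbitrary groups. Only the improvement below $3/2$ depends on [22].

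### 2.2 Pseudo-polynomial Knapsack Algorithms

Profits on a single line define the strongly correlated instances and their variants, which are classical hard benchmarks [17]. We know of no earlier worst-case bound for bounded knapsack that gains from having the profits on $k$ lines, so we compare with general algorithms.

Knapsack with arbitrary profits is subquadratically equivalent to $(\min,+)$-convolution [8], for which truly subquadratic algorithms have recently appeared. Chen, Mao and Zhang [7, §9.3] compute the table (2.2) with a dependence $\widetilde O(C^\rho)$ on the capacity, where $\rho$ is the exponent of the $(\min,+)$-convolution algorithm used. To our knowledge, no $\rho\le3/2$ is available. For consecutive groups, Theorem 1 improves on $C^\rho$ by a polynomial factor whenever $k$ is polynomially smaller than $C^{2\rho-3}$.

For a single capacity, there are algorithms that are nearly quadratic [2, 13], and now subquadratic [21], in the largest weight. In cutting-stock, that weight is typically of order $C$. Integer profits up to $p_{\max}$ allow time $\widetilde O(n+C\sqrt{p_{\max}})$ [3]. Dual values, however, may become very large when their denominators are cleared, whereas our operation count does not depend on their size.

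For unbounded multiplicities, Chan and He [4] and Deng, Mao and Zhong [9] give fast algorithms for change-making. The method of [9] needs only logarithmically many convolutions, because an optimal solution uses logarithmically many different items. This property fails under the bounds $\mathbf a\le\mathbf b$.

We borrow several tools:

- Exchange arguments based on additive combinatorics and on the efficiency order were developed by Chen, Lian, Mao and Zhang [6], Bringmann [2] and Jin [13]. Sections 3.2 and 3.3 adapt their approach.
- The two-level random splitting is due to Bringmann [1], and was applied to knapsack in [8].
- Sumsets are compressed modulo primes as in [5].
- The growth argument for subset sums goes back to Erdős and Heilbronn [11].

The new ingredient is the use of a single quantity, the size of an iterated sumset, to control both the cost of a convolution and the number of convolutions needed.

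## 3 The Pricing Algorithm

Throughout this section, let

$$h=\lceil2\log_2C\rceil,\qquad H=k^{1-\gamma}(\Delta C)^\gamma .$$

We assume that $C$ exceeds a suitable absolute constant, since otherwise ordinary dynamic programming suffices. In particular, $8h^2C\le2^h$. Our time budget is $\widetilde O(n+CH)$. Since $\gamma\ge5/11$, $k\ge\Delta$ and $\gamma(1+\varepsilon)=1/2$, we have

$$H\ge\Delta C^{5/11},\qquad H^{1+\varepsilon}=k^{1/2+\varepsilon}(\Delta C)^{1/2}. \tag{3.1}$$

### 3.1 Canonical Solutions and Partial Tables

We merge items with the same group and the same weight, and we cap each $b_i$ at $\lfloor C/w_i\rfloor$. At most $\Delta$ items then have any given weight. We regard item $i$ as $b_i$ distinct *copies*, of which there are at most $\Delta C(1+\ln C)$ in total. For a set $X$ of copies, $w(X)$ is its weight, $y(X)$ is its profit, and $\Sigma(X)$ is the set of weights of its subsets.

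Number the copies by non-increasing efficiency $y_i/w_i$, keeping the copies of each item together. When $F(c)$ is finite, the *canonical solution* $S_c$ is the set of weight $c$ and profit $F(c)$ that minimizes $\sum_{e\in S_c}2^e$.

**Proposition 1.** *There are no non-empty sets $X\subseteq S_c$ and $Y$ disjoint from $S_c$ such that $w(X)=w(Y)$ and every copy of $Y$ precedes every copy of $X$.*

*Proof.* Let $\theta$ be the efficiency of the last copy of $Y$. Then $y(Y)\ge\theta w(Y)=\theta w(X)\ge y(X)$. Replacing $X$ by $Y$ therefore preserves the weight and optimality, and it decreases $\sum 2^e$. □

**Definition 3.** *A* table for *a set $Q$ of copies is an array $T$ on $[0..C]$ in which every finite entry $T(c)$ is the profit of a subset of $Q$ of weight $c$. It* captures *a set $S$ with $w(S)\le C$ if $T(w(S\cap Q))\ge y(S\cap Q)$.*

A table for all copies that captures every $S_c$ equals $F$. We build one by enlarging $Q$ gradually.

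The basic operation is *direct insertion*. To insert several copies of one item, we split them into $O(h)$ packets whose subsets realize every possible multiplicity, and we perform one Bellman update per packet. Copies from $\nu$ items are thus inserted in $\widetilde O(\nu C)$ time, and captured sets remain captured.

### 3.2 Exchanges of Equal Weight

We use the following theorem of Lev [15, Corollary 1]. *Let $s\ge3$, and let $A_1,\dots,A_t\subseteq[0..l]$ have at least $s$ elements each, none of these sets lying in an arithmetic progression of difference greater than $1$. If $t\ge2\lceil(l-1)/(s-2)\rceil$, then $A_1+\dots+A_t$ contains $t(s-1)$ consecutive integers.*

**Proposition 2.** *Let $s\ge4$ and $q\le2^{h-1}$ be integers, and let $r\ge8h^3q/s$. Let $A_1,\dots,A_r\subseteq[0..q]$ each contain $0$ and have at least $s$ elements. Let $X$ be a multiset of integers in $[1..q]$ with sum at least $16h^2q^2/s$. Then some non-empty sub-multiset of $X$ has its sum in $A_1+\dots+A_r$.*

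*Proof.* Put $t=2\lceil2hq/s\rceil$. Since $s\le q+1$, we have $t\le8hq/s$. Hence $r\ge h^2t$, and the sum of $X$ is at least $2thq$.

We partition the sets $A_i$ into bundles. Start a bundle with any remaining set. Add sets that lower its gcd, until this gcd equals that of all the sets remaining when the bundle was started. Each addition at least halves the gcd, so a bundle has at most $h$ sets. Remove the bundle and repeat.

We obtain at least $ht$ bundles. Their gcds form a divisibility chain in $[1..q]$, which has at most $h$ distinct values. Thus $t$ bundles have the same gcd $g$, and $g\le q/(s-1)\le t$.

For each of these $t$ bundles, take the sum of its sets and divide it by $g$. The result lies in $[0..hq]$, contains $0$, has gcd $1$ and has at least $s$ elements. Since $s-2\ge s/2$, Lev's theorem applies and gives $t(s-1)\ge q+1$ consecutive integers. Hence there is an interval $J$ of $q$ positive integers with

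$$\{gz:z\in J\}\subseteq A_1+\dots+A_r,\qquad g\max J\le thq .$$

Among any $g$ integers, some non-empty subfamily has a sum divisible by $g$. Remove such subfamilies from $X$, each of size at most $g$, until fewer than $g$ elements remain. The total removed is at least $2thq-gq\ge thq$. After division by $g$, the running total starts at $0$, grows by at most $q$ at each removal, and ends at or above $\max J$. It therefore takes a value in $J$. □

The next statement is known, up to logarithmic factors [6, 13]. We derive it by Sárközy's pairing argument [20]. For $u\le C$, put

$$D=\lceil16h^2\sqrt u\rceil,\qquad\Lambda=16hu^{3/2}.$$

**Proposition 3.** *Let $A$ be a set of $D$ distinct integers in $[1..u]$, and let $X$ be a multiset of integers in $[1..u]$ with sum at least $\Lambda$. Then $A$ and $X$ have non-empty parts of equal sum.*

*Proof.* There are at least $D^2/4$ two-element subsets of $A$. Pairs with the same sum are disjoint, so a sum has at most $D/2$ representations. Classify the sums by their number of representations into at most $h$ dyadic ranges. For some $\mu\le D/2$, we find $s$ sums with at least $\mu$ representations each, where $\mu s\ge D^2/(8h)$. In particular, $s\ge D/(4h)\ge4h\sqrt u$.

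Let $r=\lceil\mu/2\rceil$. Any list of at most $r$ of these sums, with repetitions allowed, can be realized by disjoint pairs. Indeed, the pairs already chosen exclude at most $2(r-1)<\mu$ representations of the next sum.

Apply Proposition 2 with $q=2u$, each $A_i$ consisting of $0$ and these $s$ sums. Its hypotheses hold because $rs\ge D^2/(16h)\ge8h^3q$ and $16h^2q^2/s\le\Lambda$. □

### 3.3 The Light Items

Let $u$ be the power of two with $C^{6/11}\le u<2C^{6/11}$. A copy is *light* if its weight is below $u$, and *heavy* otherwise. This subsection does not use (2.1).

**Proposition 4.** *The exact pricing table of the light copies can be computed in $\widetilde O(\Delta C^{16/11})$ time.*

*Proof.* We work in the instance formed by the light copies, with its own numbering and canonical solutions. Targets above its total weight have value $-\infty$. For any other target $c$, let $[1..i(c)]$ be the longest prefix of weight at most $c$. If $S_c$ exists, let

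$$R=[1..i(c)]\setminus S_c,\qquad A=S_c\setminus[1..i(c)].$$

Then $0\le w(A)-w(R)<u$. By Proposition 1, $A$ and $R$ have no non-empty subsets of equal weight.

We first recall the standard proximity bound [10, 18]. Start from $0$. Add a weight of $A$ when the running sum is at most $0$, and subtract a weight of $R$ when it is positive. Once one set is exhausted, finish with the other. All running sums lie in $(-u,u)$. They are distinct, since a repetition would give subsets of equal weight. Thus $|A|+|R|<2u$, and

$$w(A),\,w(R)\le2u^2. \tag{3.2}$$

Divide the targets into windows of at most $\ell=\lceil u^{5/3}\rceil$ consecutive values, and fix a window $[c_1..c_2]$. Its *core* consists of the copies $i(c_1)+1,\dots,i(c_2)$. The core weighs at most $\ell+u\le2\ell$, so it has at most $2\sqrt\ell$ distinct weights. The *left margin* is the longest run of copies ending at $i(c_1)$ with at most $2D$ distinct weights. The *right margin* is the longest such run starting at $i(c_2)+1$. All other copies are *far*.

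For $c$ in the window, we claim that each of the following sets weighs less than $\Lambda+u$:

1. the far copies on the right that belong to $S_c$;
2. the far copies on the left that do not belong to $S_c$.

Suppose that one of these sets, $X$, weighs at least $\Lambda+u$. The margin on its side then has exactly $2D$ distinct weights. So that margin contains a set $Z$ of $D$ copies with distinct weights, lying either entirely inside or entirely outside $S_c$.

In case 1, $X\subseteq A$. If $Z$ lies outside $S_c$, Proposition 3 applied to $Z$ and $X$ contradicts Proposition 1. Otherwise $Z\subseteq A$, and we obtain a contradiction from $Z$ and $R$, because $w(R)>w(A)-u\ge\Lambda$.

In case 2, $X\subseteq R$. If $Z\subseteq S_c$, we again use $Z$ and $X$. Otherwise $Z\subseteq R$, and we use $Z$ and $A$, because $w(A)\ge w(R)\ge\Lambda$. This proves the claim.

To solve the window, start from the prefix $[1..i(c_1)]$. Treat its copies as possible removals, with negated weights and profits, and treat the other copies as possible additions. Run a dynamic program on the change in weight, using direct insertion in three stages:

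| Stage | Number of items | Largest absolute change retained |
|---|---|---|
| far copies | $\le\Delta u$ | $\Lambda+u$ |
| core | $\le2\Delta\sqrt\ell$ | $\Lambda+u+2\ell$ |
| margins | $\le4\Delta D$ | $2u^2+2\ell$ |

By the claim and (3.2), the path leading to $S_c$ stays within these ranges. Each stage costs $\widetilde O(\Delta u^{5/2})$. There are $O(C/\ell)$ windows, so the total cost is $\widetilde O(\Delta Cu^{5/6})=\widetilde O(\Delta C^{16/11})$. □

### 3.4 Inserting Items with Few Distinct Sums

For a set $W$ of integers, $iW$ denotes the set of sums of exactly $i$ elements of $W$, with repetitions allowed. We put $0W=\{0\}$.

**Definition 4.** *A set of copies is $s$-*thin *if its set $W$ of weights satisfies $|hW|\le2s$.*

Subsets of an $s$-thin set are $s$-thin. We first show that a small sumset makes one convolution cheap, even if $W$ is spread over a long interval.

**Proposition 5.** *Let $\emptyset\ne W\subseteq[1..C]$, and let $G$ be an array on $[0..C]$, extended by $-\infty$ elsewhere. The values $G_W(c)=\max_{x\in W}G(c-x)$, $c\in[0..C]$, can be computed without error in expected time $\widetilde O(C\,|hW|^{1/2-\varepsilon})$.*

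*Proof.* Compute $0W,\dots,hW$ by FFT. Their sizes are non-decreasing and at most $hC<2^h$. Hence $|(i+1)W|\le2|iW|$ for some $i<h$. Put $V=iW$ and $V'=V+W$.

A prime $p$ *isolates* $v'\in V'$ if no other element of $V'$ is congruent to $v'$ modulo $p$. A non-zero difference of two elements has fewer than $h$ prime divisors. A random prime among the first $2h|V'|$ primes therefore isolates a given element with probability at least $1/2$. Draw such primes until every element has been isolated at least once. This takes $O(h)$ draws in expectation, and each prime has value $\widetilde O(|V|)$.

Fix an integer $z$. For each prime $p$ drawn, build two arrays indexed modulo $p$:

- the first holds $G(z-v')$ at position $v'$, for each isolated $v'$;
- the second holds $+\infty$ at position $-x$, for each $x\in W$.

All other entries are $-\infty$. For $v\in V$, every $v+x$ belongs to $V'$. The cyclic $(\max,\min)$-convolution at position $v$ therefore equals

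$$\max\{G(z-v-x):\ x\in W,\ p\text{ isolates }v+x\}.$$

The maximum over all primes drawn is $G_W(z-v)$. After replacing the entries by their ranks, we thus obtain $G_W$ on the set $z-V$ in expected time $\widetilde O(|V|^{3/2-\varepsilon})$.

Finally, draw $z$ uniformly from $[0..(h+1)C]$ until the sets $z-V$ cover $[0..C]$. One draw covers a given point with probability $|V|/((h+1)C+1)$, so $\widetilde O(C/|V|)$ draws suffice in expectation. These draws are independent of the primes. The total expected time is $\widetilde O(C|V|^{1/2-\varepsilon})$, and $|V|\le|hW|$. □

**Proposition 6.** *Let $L$ be an $s$-thin set of copies disjoint from $Q$. Let $m$ and $\lambda$ be positive integers with $m=\widetilde O(\sqrt{C/s})$. A table for $Q$ can be extended to a table for $Q\cup L$ in expected time $\widetilde O(\lambda^3CH)$. Any fixed captured set $S$ with $|S\cap L|\le m$ remains captured with probability at least $1-3m2^{-\lambda}$.*

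*Proof.* Let $W$ be the set of weights of $L$, and put $\sigma=\Delta s$. Since $|W|\le|hW|$, the copies of $L$ come from at most $2\sigma$ items. If $\sigma\le H$, we use direct insertion. Assume from now on that $\sigma>H$.

A *step* on a batch $B\subseteq L$ adds at most one copy of $B$ to each solution of the current table $T$. Let $W_j$ be the set of weights of group $j$ in $B$, and put $G^j(c)=T(c)-\alpha^jc$. By (2.1), the new table is

$$T'(c)=\max\Big\{T(c),\ \max_{j:\,W_j\ne\emptyset}\big(\alpha^jc+\beta^j+G^j_{W_j}(c)\big)\Big\}. \tag{3.3}$$

If $z\in hW_j$, then $z\in hW$ and $z/h\in[w^j_{\min},w^j_{\max}]$. Consequently,

$$\sum_j|hW_j|\le\Delta|hW|\le2\sigma. \tag{3.4}$$

By Proposition 5 and concavity, a step takes expected time $\widetilde O(Ck^{1/2+\varepsilon}\sigma^{1/2-\varepsilon})$.

Assign the copies of $L$ independently and uniformly to $m$ parts, and process the parts in turn. For each part, make $\lambda$ independent trials, all starting from the current table. A trial splits the part at random into $\lambda^2$ batches and performs their steps in sequence. Keep the entrywise maximum over the trials. No copy is used twice in a solution, so the result is a table in the sense of Definition 3.

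A given part receives at least $\lambda$ copies of $S$ with probability at most $\binom m\lambda m^{-\lambda}\le2^{1-\lambda}$. If it receives fewer, a trial places them in different batches with probability at least $1/2$, and such a trial keeps $S$ captured. The total failure probability is at most $m(2^{1-\lambda}+2^{-\lambda})$.

Forming and reading the batches costs $\widetilde O(\lambda\Delta C)$. There are $m\lambda^3$ steps, and $m=\widetilde O(\sqrt{\Delta C/\sigma})$. By (3.1), they cost

$$\widetilde O\big(\lambda^3C(\Delta C)^{1/2}k^{1/2+\varepsilon}\sigma^{-\varepsilon}\big)=\widetilde O\big(\lambda^3CH^{1+\varepsilon}\sigma^{-\varepsilon}\big),$$

which is $\widetilde O(\lambda^3CH)$ because $\sigma>H$. □

### 3.5 Decomposing the Heavy Items

Fix a power of two $\omega$ with $u\le\omega\le C$. Let $K$ be the *class* of copies with weights in $[\omega,2\omega)$, listed in the order of Section 3.1. A solution contains at most $M=\lfloor C/\omega\rfloor$ of them.

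The class is $h\omega$-thin, but this is not enough for Proposition 6: the bound $M$ is about the square of the one required. We therefore split $K$ further.

Let $s_0$ be the least power of two that is at least $\omega^2/C$, and let $s_1$ be the least power of two that is at least $h\omega$. Since $\omega^2/C\ge C^{1/11}$, we have $4\le s_0<s_1$.

**Proposition 7.** *For each power of two $s\in[s_0,s_1]$, one can compute in $\widetilde O(\Delta C)$ time a prefix $K_s$ of $K$ and a set $E_s\subseteq K_s$ such that:*

1. *$|E_s|=\widetilde O(C/\omega)$;*
2. *$K_s\setminus E_s$ is $s$-thin;*
3. *every canonical solution contains at most $256h^6\omega/s$ copies of $K\setminus K_s$.*

*Proof.* For $s=s_1$, take $K_s=K$ and $E_s=\emptyset$. Otherwise $s<h\omega<2^h$. Put

$$q=4h^2\omega,\qquad r=\lceil8h^3q/s\rceil .$$

Then $q\le2^{h-1}$, and $r=\widetilde O(C/\omega)$ because $s\ge\omega^2/C$.

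*Extracting blocks.* Given a prefix of $K$, we try to build $M+r$ disjoint blocks from it, one after another. A block $B$ starts empty. While $U=\Sigma(B)$ has fewer than $s$ elements, we add to $B$ an unused copy whose weight $x$ satisfies

$$|(U+x)\setminus U|>|U|/(2h). \tag{3.5}$$

The procedure *fails* if there is no such copy. It *succeeds* if all $M+r$ blocks are completed.

Every $2h$ additions at least double $|U|$, and $s<2^h$. Each block, complete or not, thus has at most $2h^2$ copies, and $U\subseteq[0..q]$. One FFT tests (3.5) for all $x$ in $\widetilde O(\omega)$ time. With the unused copies stored by weight, the procedure takes $\widetilde O(|K|+(M+r)\omega)=\widetilde O(\Delta C)$ time.

*Failure gives thinness.* Let $W$ be the set of weights of the unused copies at the moment of failure. The function $f(x)=|(U+x)\setminus U|$ is subadditive, because

$$(U+x+x')\setminus U\subseteq\big((U+x+x')\setminus(U+x)\big)\cup\big((U+x)\setminus U\big).$$

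Each $z\in hW$ therefore has $f(z)\le|U|/2$, that is, $|U\cap(U+z)|\ge|U|/2$. Since $\sum_z|U\cap(U+z)|=|U|^2$, we get $|hW|\le2|U|<2s$.

*Success limits the later copies.* A canonical solution $S_c$ meets at most $M$ blocks, so it avoids $r$ blocks $B_1,\dots,B_r$. Let $X$ be the set of copies of $S_c\cap K$ after the prefix. If $w(X)\ge16h^2q^2/s$, Proposition 2 with $A_i=\Sigma(B_i)$ gives an exchange forbidden by Proposition 1. Hence $|X|\le16h^2q^2/(s\omega)=256h^6\omega/s$.

*Choosing the prefix.* If the procedure fails on $K$, take $K_s=K$ and let $E_s$ be the set of used copies. Otherwise it succeeds on $K$ and fails on the empty prefix. Bisection, which needs no monotonicity here, finds a length $p$ with failure at $p$ and success at $p+1$. Let $K_s$ be the prefix of length $p+1$. Let $E_s$ consist of its last copy and the copies used in the failed run at $p$.

In both cases $|E_s|\le2h^2(M+r)+1$, and properties 2 and 3 follow from the preceding paragraphs. □

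### 3.6 The Complete Algorithm

**Algorithm 1: Aggregated pricing**

```
T ← exact table of the light copies                  // Proposition 4
for each power of two ω with u ≤ ω ≤ C do
    for s = s_0, 2s_0, 4s_0, ..., s_1 do
        compute K_s and E_s                          // Proposition 7
        N_s ← copies of K_s not yet inserted
        insert N_s ∩ E_s into T directly
        insert the layer L_s = N_s \ E_s into T      // Proposition 6
return T
```

*Proof of Theorem 1.* Since $K_{s_1}=K$, every heavy copy is inserted exactly once. Each layer $L_s$ is $s$-thin. We claim that

$$|S_c\cap L_s|\le\min\{C/\omega,\ 512h^6\omega/s\}.$$

The first bound holds for the whole class. For $s>s_0$, the layer is disjoint from $K_{s/2}$, so the second bound follows from Proposition 7. For $s=s_0$, it follows from the first, because $s_0<2\omega^2/C$. Taking the geometric mean of the two bounds eliminates $\omega$:

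$$|S_c\cap L_s|\le m:=\big\lceil23h^3\sqrt{C/s}\,\big\rceil .$$

As $s\le2hC$, we have $m=\widetilde O(\sqrt{C/s})$, and Proposition 6 applies.

The initial table captures every $S_c$. There are $O(h^2)$ layers and at most $C+1$ canonical solutions. With a suitable $\lambda=O(\log C)$, all of them remain captured with probability at least $1-C^{-a}$, and then $T=F$.

Merging and sorting cost $\widetilde O(n+\Delta C)$. The light copies cost $\widetilde O(\Delta C^{16/11})$. The decompositions cost $\widetilde O(\Delta C)$, and inserting the sets $E_s$ costs $\widetilde O(C^2/u)=\widetilde O(C^{16/11})$. The layers cost $\widetilde O(CH)$. By (3.1), the total is $\widetilde O(n+CH)$.

Every finite entry is the profit of an actual solution, whatever the random choices. To recover one, we keep the intermediate tables and trace back through them, scanning the relevant batch at each step. This stays within the same time bound. □

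## 4 Comparing Aggregated Pricing and Convolution

Theorem 1 reduces pricing to $(\max,\min)$-convolution. We now show that a well-studied special case of this convolution reduces to pricing. Given non-empty sets $A,B\subseteq[0..N-1]$, *maximum-witness convolution* [16] asks for $\max\{x\in B:z-x\in A\}$ for every $z\in A+B$. The best bound we know for it is the one for general $(\max,\min)$-convolution.

**Proposition 8.** *Suppose that the pricing table can be computed in $\widetilde O(C^\tau)$ time for two consecutive groups, distinct weights and unit demands. Then maximum-witness convolution can be computed in $\widetilde O(N^\tau)$ time. This also holds if only the values $\max_{c'\le c}F(c')$, $c\in[0..C]$, are returned.*

*Proof.* Let $C=12N$. The first group has weights $4N+x$ for $x\in A$, with $y_i=Cw_i$. The second has weights $6N+x$ for $x\in B$, with $y_i=(C+1)w_i$.

Take $c=10N+z$ with $0\le z\le2N-2$. A single item, or two items of the first group, weigh less than $10N$. Two items of the second group, or any three items, weigh at least $12N$. A solution of weight $c$ therefore has exactly one item from each group. Thus $F(c)$ is finite exactly when $z\in A+B$, and then

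$$F(c)=Cc+6N+\max\{x\in B:z-x\in A\}.$$

Any solution of weight $c'<c$ has profit at most $(C+1)c'<Cc$. The prefix maxima therefore carry the same information. □

A near-linear algorithm for the table would thus require near-linear maximum-witness convolution, already for $k=2$. The proposition does not show that the exponent in Theorem 1 is optimal, and it does not concern a single capacity.

## 5 Application to Dual Bounds and to Several Resources

### 5.1 Computing the Aggregated Dual Bound

The bound $\mathrm{lb}_k$ of [19] is the maximum of $\mathbf b^\top\mathbf y$ over all $\mathbf y\ge\mathbf 0$ that satisfy (2.1) and $\mathbf a^\top\mathbf y\le1$ for every configuration $\mathbf a$.

We use the randomized cutting-plane method of Jiang, Lee, Song and Wong [12]. Given a separation oracle for a convex subset of $[-1,1]^\nu$, it finds a point of the set or concludes that the set contains no ball of radius $\xi$. It uses $O(\nu\log(\nu/\xi))$ oracle calls and $O(\nu^3\log(\nu/\xi))$ further arithmetic operations.

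**Proposition 9.** *Assume that the groups are consecutive and that every item occurs in some configuration. For $0<\eta<1/2$, a feasible $\mathbf y$ of value at least $(1-2\eta)\mathrm{lb}_k$ can be found with high probability in an expected number*

$$\widetilde O(n+k^{2-\gamma}C^{1+\gamma})\cdot\log^{O(1)}(1/\eta)$$

*of real arithmetic operations.*

*Proof.* Use as variables the dual values at $w^j_{\min}$ and $w^j_{\max}$, with only one variable when these weights coincide. There are $\nu\le2k$ variables, and each $y_i$ is a convex combination of those of its group.

The feasible region lies in $[0,1]^\nu$, because each item occurs in a configuration. It contains $[0,1/C]^\nu$, because a configuration has at most $C$ copies. With $B=\sum_ib_i$, we thus have $B/C\le\mathrm{lb}_k\le B$.

Let $\mathbf x^*$ be optimal. For $\theta\le(1-\eta)\mathrm{lb}_k$, the feasible points of value at least $\theta$ include $(1-\eta)\mathbf x^*+\eta[0,1/C]^\nu$. They therefore include a ball of radius $\xi=\eta/(2C)$.

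Run the cutting-plane method with this $\xi$ inside a bisection on $\theta\in[0,B]$. A negative answer implies $\theta>(1-\eta)\mathrm{lb}_k$. After $\lceil\log_2(C/\eta)\rceil$ rounds, we hold a point of value at least $(1-2\eta)\mathrm{lb}_k$.

Theorem 1 provides the oracle, by maximizing $F$ over $[C^-..C]$ and recovering a configuration. We merge the items only once, and we increase $\lambda$ by the logarithm of the number of calls so that all calls are correct with high probability. The term $k^3$ is dominated, since $k\le C$. □

### 5.2 Several Resources

Fix $d\ge2$. Each item now has a non-zero weight vector $\mathbf w_i\in[0..C]^d$, and $y_i=(\boldsymbol\alpha^j)^\top\mathbf w_i+\beta^j$ for $i\in I^j$. The pricing table is indexed by $[0..C]^d$. Let $\Delta$ be the largest number of groups whose convex hulls of weight vectors share a point.

**Proposition 10.** *For fixed $d\ge2$, the pricing table can be computed in expected time $\widetilde O(n+k^{1-\gamma}\Delta^\gamma C^{d(1+\gamma)})$, with the guarantees of Theorem 1.*

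*Proof.* Merge items and cap multiplicities as before, which leaves $\widetilde O(\Delta C^d)$ copies. Encode vectors by the additive map $\varphi(\mathbf v)=\sum_{i=1}^dv_i(2C+1)^{i-1}$. Define $h$ and $H$ with $C'=(2C+1)^d$ in place of $C$.

The sum of a state and a weight vector has coordinates at most $2C$, so no carries occur. We can therefore use one-dimensional tables, keeping $-\infty$ at all positions outside $\varphi([0..C]^d)$. Formula (3.3) remains valid with $G^j(\varphi(\mathbf v))=T(\mathbf v)-(\boldsymbol\alpha^j)^\top\mathbf v$ and with $(\boldsymbol\alpha^j)^\top\mathbf v$ in place of $\alpha^jc$.

For each power of two $\omega\le C$, consider the copies whose largest coordinate lies in $[\omega,2\omega)$, and put $s=(2h\omega)^d$. They come from at most $\Delta s$ items. Their $h$-fold sums lie in $[0,2h\omega)^d$, and each such sum arises within at most $\Delta$ groups. Encoding cannot increase the size of a sumset, so the encoded weight sets of any batch satisfy $\sum_j|hW_j|\le\Delta s$. These are the only two consequences of thinness used in Proposition 6.

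Every solution contains at most

$$m=\lceil dC/\omega\rceil\le2d(C/\omega)^{d/2}=\widetilde O(\sqrt{C'/s})$$

of these copies, since $d\ge2$. We insert each of the $O(\log C)$ classes as in Proposition 6, with $\lambda=O(\log C)$. A union bound over one fixed optimal solution per state completes the proof. □

## 6 Conclusions and Perspectives

Groupwise-linear aggregation improves the worst-case bounds for pricing as well as reducing the dimension of the master problem. With $k$ consecutive groups, the dependence on the capacity is at most $\sqrt k\,C^{3/2}$, up to logarithmic factors, and the exponent is below $3/2$ for fixed $k$.

The result is asymptotic. The logarithmic factors are large, we have not implemented the algorithm, and ordinary dynamic programming remains preferable when $n\le H$. The algorithm can also miss a violated constraint with small probability. A certified dual bound therefore needs one final deterministic pricing call.

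It remains open whether the algorithm can be derandomized, and whether the table of a single group can be computed in near-linear time under bounded multiplicities. It would also be useful to know whether a single capacity can be priced faster than the whole table.
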